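# The price of combining thresholding rules: a sharp logarithmic exponent for monotone rules

Claude

*Autonomous unpublished manuscript*

We study how well one wavelet thresholding rule can perform on the union of the maxisets of several others. We work in Gaussian white noise, with quadratic risk and rate $(\epsilon^2L)^\gamma$, where $L=\ln(1/\epsilon)$ and $\gamma=2s/(1+2s)$. For finitely many cautious rules with the large-deviation and sparsity properties, we construct a combination, independent of $s$, that misses this rate by a factor of order at most $L^{\gamma^2}$. It is monotone in the coefficients whenever the given rules are. We then exhibit two such monotone rules for which no monotone rule with the large-deviation property achieves a smaller exponent. For the Hard Tree and BlockShrink rules, $L^{\gamma^2}$ is the exact price among estimators that keep or kill each coefficient according to its two scores. With a fixed threshold constant, the maximum of these two scores loses $L^\gamma$, which contradicts the published maxiset of the Block Tree rule.

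**Keywords:** wavelet estimation; maxisets; thresholding rules; lower bounds; adaptation

*AMS Subject Classifications*: 62G05, 62G20, 42C40

## 1. Introduction

The maxiset of an estimator is the set of functions that it recovers at a given rate (Cohen, DeVore, Kerkyacharian, and Picard 2001). Thresholding rules obtain large maxisets by pooling coefficients, either along the dyadic tree (Autin 2008; Autin, Freyermuth, and von Sachs 2011) or within a level (Cai 1999; Autin, Freyermuth, and von Sachs 2014). Different ways of pooling suit different functions, so one would like a rule that has the strengths of several.

Autin, Freyermuth, and von Sachs (2012), hereafter AFS, proposed taking the maximum of the scores of two rules. They proved that its maxiset contains both original maxisets, provided that the maximum satisfies a sparsity property. They stated that this property holds in their main example, the Block Tree rule.

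We determine what can be guaranteed without that proviso. In general a logarithmic factor must be paid, and its exponent is $\gamma^2$, where $\gamma=2s/(1+2s)$. With $L=\ln(1/\epsilon)$, our results are as follows.

- Finitely many cautious rules with the large-deviation and sparsity properties can always be combined at a price $O(L^{\gamma^2})$, for all $s$ at once (Theorem 4.1).
- For an explicit pair of such rules, no monotone rule with the large-deviation property has a smaller exponent, at any $s$ (Theorem 5.2 and Corollary 5.3). The competing rule may know $s$, may use all the coefficients, and need not be built from the pair.
- For Hard Tree and BlockShrink, decisions based on the two scores of each coefficient have exact price $L^{\gamma^2}$. The Block Tree rule pays $L^\gamma$, so Corollary 6.1 of AFS is false (Corollary 6.3). For this particular pair, a monotone rule that uses more than the two scores pays nothing (Proposition 6.4).

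The closest lower bounds that we know address other questions. Theorem 5.4 of AFS places the maxisets of cautious large-deviation rules inside one large space, which does not obstruct unions. Cai (2008) bounds the amount of pooling needed for adaptation over Besov balls. Like Cai's bounds, ours concern classes of procedures. They do not cover general aggregation (Nemirovski 2000; Chesneau and Lecué 2006) or model selection (Autin, Le Pennec, Loubes, and Rivoirard 2010).

Sections 2 and 3 fix the framework. Section 4 gives the upper bound, Section 5 the lower bound, and Section 6 the results on block rules. All proofs are in the appendix.

## 2. Background

Let $\{\phi,\psi_i\}$ be a periodised orthonormal wavelet basis of $L_2([0,1])$. The index $i=(j,k)$, $0\le k<2^j$, has level $|i|=j$ and corresponds to the interval $[k2^{-j},(k+1)2^{-j})$. Inclusion of these intervals defines the dyadic tree. For $f=\alpha\phi+\sum_i\theta_i\psi_i$, we observe
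$$\hat\alpha=\alpha+\epsilon\xi,\qquad \hat\theta_i=\theta_i+\epsilon\xi_i,$$
with independent standard Gaussian errors and $0<\epsilon<e^{-1}$. A keep-or-kill estimator has the form $\hat\alpha\phi+\sum_{i\in\mathcal K}\hat\theta_i\psi_i$, and the indices in $\mathcal K$ are said to be kept. In our examples $\alpha=0$, and we identify $f$ with $\theta$. The *energy* of a set $E$ of indices is $\|\theta_E\|_2^2=\sum_{i\in E}\theta_i^2$.

Throughout, $s>0$ and
$$L=\ln(1/\epsilon),\quad t=t_\epsilon=\epsilon\sqrt L,\quad \ell=\lceil L\rceil,\quad \gamma=\frac{2s}{1+2s},\quad r=2-2\gamma .$$
The integer $j_\lambda$ is defined by $2^{-j_\lambda}\le\lambda^2<2^{1-j_\lambda}$.

## 3. Thresholding rules and their maxisets

Apart from monotonicity and the loss, the notions below come from AFS.

**Definition 3.1.** A *thresholding rule* $\mu$ is a family of measurable scores $\mu_i(m,t,\cdot)\ge0$ that are nonincreasing in $m>0$. The estimator $\hat f_{\mu,m}$ keeps $i$ if and only if $|i|<j_{mt}$ and $\mu_i(m,t,\hat\theta)>mt$.

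We use three examples.

- The Hard score is $\mu^{\rm H}_i=|\theta_i|$.
- The Hard Tree score $\mu^{\rm T}_i$ is the largest of $|\theta_i|$ and the values $|\theta_{i'}|$ at descendants $i'$ of $i$ with $|i'|<j_{mt}$.
- The BlockShrink score is $\mu^{\rm B}_i=\|\theta_B\|_2$, where $B$ is the block containing $i$. Each level is cut into consecutive blocks of length $\ell$, the last of which may be incomplete.

For a sequence $\theta$, put
$$N_\mu(m)=\#\{i:|i|<j_{mt},\ \mu_i(m,t,\theta)>mt/2\},$$
$$\Sigma_\mu(m)=\sum_{n\ge0}(2^nmt)^{-2}\sum_i\theta_i^2\,\mathbf 1\{\mu_i(m,t,\theta)\le2^nmt\}.$$

**Definition 3.2.** A rule $\mu$

- is *cautious* if $\mu_i(m,t,\theta)\ge|\theta_i|$ always holds;
- is *monotone* if $\mu_i(m,t,\theta)\le\mu_i(m,t,\theta')$ whenever $|\theta|\le|\theta'|$ coordinatewise;
- has the *large-deviation (LD) property* if, for each $\nu>0$, there is $m_{\mu,\nu}\ge1$ such that, for all $m\ge m_{\mu,\nu}$ and all $i,\theta,\epsilon$,
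$$\mathbb P\big(|\mu_i(m,t,\hat\theta)-\mu_i(m,t,\theta)|>m_{\mu,\nu}t\big)\le\epsilon^\nu/2;$$
- has the *sparsity (S) property* if $N_\mu(m)\le C_\mu L\,\Sigma_\mu(m)$ for all $m\ge1$ and all $\theta,\epsilon$.

A cautious rule with the LD- and S-properties is called *standard*.

We impose the S-property only for $m\ge1$, which is the range used in the proofs of AFS. The three examples are standard and monotone.

**Definition 3.3.** For $m'\ge1$, let $\mathcal G_{\mu,m'}(s)$ be the set of functions for which there is a constant $C$ such that
$$\sum_{|i|\ge J}\theta_i^2\le C2^{-\gamma J}\quad\text{and}\quad\sum_i\theta_i^2\,\mathbf 1\{\mu_i(m,t,\theta)\le mt\}\le C(mt)^{2\gamma}\tag{1}$$
for all $J\ge0$, all $m\ge m'$ and all $\epsilon$. For an LD rule $\mu$ and $m'\ge m_{\mu,4}$, the *loss* at $f$ is
$$\rho_\mu(f,\epsilon)=\sup_{m\ge2m'}(mt)^{-2\gamma}\,\mathbb E\|\hat f_{\mu,m}-f\|_2^2 .$$
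The *maxiset* of $\mu$ consists of the functions whose loss is bounded in $\epsilon$.

Theorem 4.6 of AFS states that this maxiset equals $\mathcal G_{\mu,m'}(s)$ when $\mu$ also has the S-property. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$, and constants may depend on $f$.

## 4. Combining standard rules

Let $\mu^{(1)},\dots,\mu^{(d)}$ be standard rules and let $\bar\mu=\max_a\mu^{(a)}$. We shall see that $\bar\mu$ can have too much variance, and that its threshold constant should be raised to order $L^{\gamma/2}$. Since $\gamma$ is unknown, we read it from the number of coefficients kept. The device is a step-up procedure, in the spirit of Benjamini and Hochberg (1995) and Abramovich, Benjamini, Donoho, and Johnstone (2006).

For integers $1\le u\le U:=\lceil\sqrt L\rceil$, put
$$\gamma_u=\frac{2\ln u}{\ln L},\qquad n_u=\lceil\epsilon^{2\gamma_u-2}\rceil,\qquad y^u_i=\big(\bar\mu_i(m+u,t,\theta)-ut\big)_+\mathbf 1\{|i|<j_{(m+u)t}\}.$$
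Note that $n_U=1$. Let $y^u_{(n)}$ be the $n$th largest of the $y_i^u$. The *step-up maximum* is
$$\mu^*_i(m,t,\theta)=\max\Big(|\theta_i|,\ \max_{1\le u\le U}\min\big(y_i^u,\,y^u_{(n_u)}\big)\Big).$$
Thus $\hat f_{\mu^*,m}$ looks for the smallest $u$ such that $\hat f_{\bar\mu,m+u}$ keeps at least $n_u$ indices. It keeps those indices, if such a $u$ exists, together with the ones kept by Hard thresholding.

**Theorem 4.1.** *The rules $\bar\mu$ and $\mu^*$ are cautious and have the LD-property. They are monotone if all the $\mu^{(a)}$ are. Let $s>0$ and $f\in\bigcup_a\mathcal G_{\mu^{(a)},m'}(s)$.*

(a) *If $m'\ge m_{\bar\mu,4}$, then for all $m\ge2m'$ and all $\epsilon$,*
$$\mathbb E\|\hat f_{\bar\mu,m}-f\|_2^2\le C(mt)^{2\gamma}\big(1+L^\gamma/m^2\big).$$

(b) *If $m'\ge m_{\mu^*,4}$, then $\rho_{\mu^*}(f,\epsilon)\le CL^{\gamma^2}$ for all $\epsilon$.*

*Remark 1.* By (a), the plain maximum has loss $O(L^\gamma)$ on the union. Lemmas A.1 and A.2(b) give the same bound for Hard thresholding. A loss of order $L^\gamma$ therefore means that pooling has gained nothing in the worst case.

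## 5. Limitation of monotone rules

### 5.1. *Two hereditary rules*

In the Hard Tree rule, a large coefficient of level $j$ causes $j$ others to be kept. We retain this mechanism and change the genealogy.

**Definition 5.1.** Suppose that some indices are declared *heads*, and that each head $v$ is given a set $A_v$ of at most $|v|$ indices of its own level, none of them a head. The associated *linked rule* is
$$\mu_i(m,t,\theta)=\max\big(\{|\theta_i|\}\cup\{|\theta_v|:i\in A_v\}\big)\quad\text{if }|i|<j_t,$$
and $\mu_i(m,t,\theta)=|\theta_i|$ otherwise.

Every linked rule is standard and monotone (Appendix A.3). Our pair uses graphs of polynomials over a finite field, that is, the codes of Reed and Solomon (1960).

For each level $j\ge4$, fix a prime $p\in(j/2,j]$. A *type* is a quadruple $(q,w,n,\Lambda)$ of positive integers with
$$w\le q\le p/2,\qquad n\Lambda w\le j .$$
A *unit* of this type is a set of indices made of cells and keys.

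**Cells.** There are $n\Lambda$ cells, labelled by a *stack* $c\le n$ and a *lane* $l\le\Lambda$. Each cell has one index for every *point* of $\mathbb F_p^2$ and one for every *polynomial* over $\mathbb F_p$ of degree at most $q$.

**Patterns.** A *pattern* is a list $\omega=(v_c,I_c)_{c\le n}$, where $v_c$ is such a polynomial and $I_c\subset\mathbb F_p$ has $q$ elements. Write $P_I(x)=\prod_{y\in I}(x-y)$. The pattern determines two sets of indices.

- $X(\omega)$ contains, in every cell $(c,l)$, the $w$ polynomials $v_c+zP_{I_c}$ with $0\le z<w$.
- $Y(\omega)$ contains, in every cell $(c,l)$, the $q$ points $(x,v_c(x))$ with $x\in I_c$.

Then $|X(\omega)|\le j$, and we split $Y(\omega)$ into $\lceil q/w\rceil$ pieces of size at most $j$.

**Keys.** For each pattern, the unit has one further index for $X(\omega)$ and one for each piece of $Y(\omega)$. These indices are the *keys*.

There are at most $j^{3qn}$ patterns, so a unit has at most $2j^{q+2}+j^{3qn+1}\le j^{5qn}$ indices. There are at most $j^4$ types. Reserve $\lfloor2^j/j^4\rfloor$ indices of level $j$ for each type, and fill them with as many disjoint units as possible.

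We now define two linked rules, neither of which depends on $s$.

- The heads of $\mu^{(1)}$ are the polynomials. Each is linked to the $p$ points of its graph in its own cell.
- The heads of $\mu^{(2)}$ are the keys. Each is linked to the set that it represents.

### 5.2. *The lower bound*

**Theorem 5.2.** *Let $\mu^{(1)},\mu^{(2)}$ be as above and let $s>0$. Let $\mu$ be any monotone rule with the LD-property, let $m'\ge m_{\mu,4}$, and let*
$$1\le a_\epsilon=o\big(L^{\gamma^2}/(\ln L)^\gamma\big).$$
*Suppose that $\rho_\mu(f,\epsilon)=O(a_\epsilon)$ for every $f\in\mathcal G_{\mu^{(1)},m'}(s)$. Then some $f\in\mathcal G_{\mu^{(2)},m'}(s)$ satisfies*
$$\limsup_{\epsilon\to0}\frac{\rho_\mu(f,\epsilon)}{L^\gamma a_\epsilon^{-1/(2s)}}>0 .$$

Take $a_\epsilon=L^\beta$ with $0\le\beta<\gamma^2$. Then $\gamma-\beta/(2s)>\gamma^2$, which gives the next statement.

**Corollary 5.3.** *Let $\mu$ be monotone with the LD-property, let $m'\ge m_{\mu,4}$, and let $s>0$.*

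(a) *If the maxiset of $\mu$ contains $\mathcal G_{\mu^{(1)},m'}(s)$, then $\limsup L^{-\gamma}\rho_\mu(f,\epsilon)>0$ for some $f\in\mathcal G_{\mu^{(2)},m'}(s)$. In particular, the maxiset cannot contain both sets.*

(b) *If $\mu$ has loss $O(L^\beta)$ at every function of their union, then $\beta\ge\gamma^2$. The step-up maximum attains $\beta=\gamma^2$.*

*Remark 2.* The idea is as follows. A rule that does well on the first maxiset must keep $q$ small coefficients lying on the graph of a polynomial with a large coefficient. By the LD-property, it cannot notice that one of the $q$ has been removed, so it keeps much of the graph. The graphs of the polynomials $v+zP_I$ share $q$ points and are otherwise disjoint. By monotonicity, these $q$ points cause much of all $w$ graphs to be kept. The keys place this configuration in the second maxiset.

*Remark 3.* The exponent in Corollary 5.3 is exact, but Theorems 4.1 and 5.2 leave a gap of order $(\ln L)^\gamma$, which we have not closed. There is no such gap in the next section.

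## 6. Example: the Hard Tree and BlockShrink rules

### 6.1. *Decisions based on the two scores*

Write $\mathcal G_{\rm T}(s)$ and $\mathcal G_{\rm B}(s)$ for $\mathcal G_{\mu^{\rm T},m'}(s)$ and $\mathcal G_{\mu^{\rm B},m'}(s)$. The Block Tree rule is $\mu^{\rm BT}=\max(\mu^{\rm T},\mu^{\rm B})$. We now allow the maximum to be replaced by any function, with no monotonicity or LD assumption.

**Definition 6.1.** A *two-score estimator* is specified by deterministic constants $1\le m_\epsilon=O(L)$ and Borel sets $\Omega_{\epsilon,i}\subset\mathbb R^2$. It keeps $i$ if and only if $|i|<j_{m_\epsilon t}$ and
$$\big(\mu_i^{\rm T}(m_\epsilon,t,\hat\theta),\ \mu_i^{\rm B}(m_\epsilon,t,\hat\theta)\big)\in\Omega_{\epsilon,i}.$$

**Theorem 6.2.** *Let $m'\ge1$, $s,s'>0$, $\gamma'=2s'/(1+2s')$ and $1\le a_\epsilon=o(L^{\gamma'})$. Suppose that a two-score estimator $\hat f$ has risk $O(a_\epsilon t^{2\gamma'})$ at every $f\in\mathcal G_{\rm B}(s')$. Then some $f\in\mathcal G_{\rm T}(s)$ satisfies*
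$$\limsup_{\epsilon\to0}\frac{\mathbb E\|\hat f-f\|_2^2}{L^\gamma a_\epsilon^{-(1-\gamma)/\gamma'}\,t^{2\gamma}}>0 .$$

**Corollary 6.3.** *Let $s>0$ and $m'\ge m_{\mu^{\rm BT},4}$.*

(a) *For each fixed $m\ge1$, some $f\in\mathcal G_{\rm T}(s)$ satisfies*
$$\limsup_{\epsilon\to0}L^{-\gamma}t^{-2\gamma}\,\mathbb E\|\hat f_{\mu^{\rm BT},m}-f\|_2^2>0.$$

(b) *No two-score estimator has risk $o(L^{\gamma^2}t^{2\gamma})$ at every function of $\mathcal G_{\rm T}(s)\cup\mathcal G_{\rm B}(s)$. The Block Tree estimator with $m_\epsilon=2m'L^{\gamma/2}$ has risk $O(L^{\gamma^2}t^{2\gamma})$ at every such function.*

(c) *No two-score estimator attains the optimal order in* (b) *for two different values of $s$.*

*Remark 4.* Corollary 6.1 of AFS asserts that the maxiset of $\mu^{\rm BT}$ is $\mathcal G_{\mu^{\rm BT},m'}(s)$, a set that contains $\mathcal G_{\rm T}(s)$. Part (a) contradicts this, so $\mu^{\rm BT}$ does not have the S-property. The reason is that one branch of the tree can carry about $L$ coefficients near the threshold, and the block score opens a block of length $\ell$ around each of them. Theorem 4.6 and the conditional Corollary 5.2 of AFS are unaffected, as are their finite-sample experiments.

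### 6.2. *A monotone rule for this pair*

The pair in Theorem 5.2 cannot be replaced by Hard Tree and BlockShrink, because the geometry of the tree offers a way out.

Let $b_0=\lceil\log_2\ell\rceil$. The *group* $D(i)$ consists of the indices of level $|i|$ that have the same ancestor as $i$ at level $\max(|i|-b_0,0)$. For $0\le b\le b_0$, let $D_b(i)$ consist of the members whose nearest common ancestor with $i$ is $b$ generations up. In particular, $D_0(i)=\{i\}$. Put
$$\sigma_i(\theta)=\min_{0\le b\le b_0}\|\theta_{D(i)\setminus D_b(i)}\|_2,\qquad\mu^\circ=\max(\mu^{\rm T},\sigma).$$

**Proposition 6.4.** *The rule $\mu^\circ$ is cautious and monotone and has the LD-property. For every $s>0$ and $m'\ge m_{\mu^\circ,4}$, its maxiset contains $\mathcal G_{\rm T}(s)\cup\mathcal G_{\rm B}(s)$.*

## A. Appendix

Generic positive constants $C$ and $c$ never depend on $\epsilon$. In upper bounds they do not depend on $m$ either.

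### A.1. *Technical lemmas*

We have $j_t\le4L$, and at most $2\epsilon^{-2}$ indices have level less than $j_t$. Retaining, for each $i$, only the smallest $n$ with $\mu_i\le2^nmt$ gives
$$\Sigma_\mu(m)\ge\sum_i\frac{\theta_i^2}{\max(mt,\,2\mu_i(m,t,\theta))^2}.\tag{2}$$
Since $\mathbb P(|\xi_i|<0.1)\le0.08$, every event $E$ satisfies
$$\mathbb E[\xi_i^2\mathbf 1_E]\ge(\mathbb P(E)-0.08)/100.\tag{3}$$

Lemma A.1 and Lemma A.2(a) follow computations of AFS.

**Lemma A.1.** *If $\mu$ has the LD-property and $m\ge2m_{\mu,4}$, then*
$$\mathbb E\|\hat f_{\mu,m}-f\|_2^2\le\sum_{|i|\ge j_{mt}}\theta_i^2+\sum_i\theta_i^2\mathbf 1\{\mu_i(m,t,\theta)\le2mt\}+\epsilon^2N_\mu(m)+(4+\|\theta\|_2^2)\epsilon^2 .$$

*Proof.* Consider indices with $|i|<j_{mt}$. One with true score above $2mt$ is killed with probability at most $\epsilon^4/2$. One with true score at most $mt/2$ is kept with probability at most $\epsilon^4/2$. By Cauchy–Schwarz, keeping indices of the second kind costs at most $2\epsilon^{-2}\cdot\epsilon^2(3\epsilon^4/2)^{1/2}\le3\epsilon^2$. The scaling coefficient costs $\epsilon^2$. The first three terms cover all other errors. ∎

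Under the first condition in (1), the first and last terms are at most $C(mt)^{2\gamma}$. We call the other two the *bias term* and the *variance term*.

**Lemma A.2.** *Let $\mu$ be standard, $f\in\mathcal G_{\mu,m'}(s)$ and $m\ge m'$. Then:*

(a) $\Sigma_\mu(m)\le C(mt)^{-r}$;

(b) $Q(\lambda):=\sum_i\min(\theta_i^2,\lambda^2)\le CL^\gamma\lambda^{2\gamma}$ *for all $\lambda\ge\epsilon$;*

(c) $N_{\mu'}(m)\le CL^{1+\gamma}(mt)^{-r}$ *for every standard rule $\mu'$.*

*Proof.* (a) Since $\mu_i(2^nm,t,\theta)\le\mu_i(m,t,\theta)$, condition (1) bounds the $n$th term of $\Sigma_\mu(m)$ by $C(2^nmt)^{-r}$.

(b) By (1), (a) and the S-property,
$$Q(\epsilon)\le\sum_{|i|\ge j_{m't}}\theta_i^2+\sum_i\theta_i^2\mathbf 1\{\mu_i(m',t,\theta)\le m't\}+\epsilon^2N_\mu(m')\le Ct^{2\gamma}.$$
For $\epsilon\le\lambda<e^{-1}$, apply this at noise level $\lambda$. For larger $\lambda$, use $Q(\lambda)\le\|\theta\|_2^2$.

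(c) As $\mu'$ is cautious, $\Sigma_{\mu'}(m)\le\sum_n(2^nmt)^{-2}Q(2^nmt)\le CL^\gamma(mt)^{-r}$. Now apply the S-property of $\mu'$. ∎

The next lemma uses a change of measure of the kind found in Brown and Low (1996).

**Lemma A.3.** *If $\mu$ has the LD-property, $m\ge m_{\mu,4}$ and $\|\theta-\theta'\|_2\le t$, then*
$$|\mu_i(m,t,\theta)-\mu_i(m,t,\theta')|\le2m_{\mu,4}t .$$

*Proof.* The likelihood ratio $d\mathbb P_{\theta'}/d\mathbb P_\theta$ has second moment $\exp(\|\theta-\theta'\|_2^2/\epsilon^2)\le1/\epsilon$. By Cauchy–Schwarz, the event
$$|\mu_i(m,t,\hat\theta)-\mu_i(m,t,\theta)|>m_{\mu,4}t$$
has $\mathbb P_{\theta'}$-probability at most $\epsilon^{3/2}<1/2$. The corresponding event centred at $\mu_i(m,t,\theta')$ also has $\mathbb P_{\theta'}$-probability less than $1/2$. Some outcome lies in neither event, and the triangle inequality concludes. ∎

Our examples are lacunary sums of finite pieces. Call a sequence $h\ge0$ a *packet of height $M$* for $(\mu,s)$, with constant $C_0$, if:

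- it is supported on levels $j$ with $2^j<M^{-2}$;
- $\|h\|_2^2\le C_0M^{2\gamma}$;
- for every $\tilde m\ge1$ and every noise level $\tilde\epsilon$ with $\lambda:=\tilde mt_{\tilde\epsilon}<M$,
$$\sum_ih_i^2\,\mathbf 1\{\mu_i(\tilde m,t_{\tilde\epsilon},h)\le\lambda\}\le C_0M^{-r}\lambda^2 .\tag{4}$$

**Lemma A.4.** *Let $\mu$ be cautious and monotone. Let $g\ge0$ be finitely supported, and let $h_1,h_2,\dots$ be packets for $(\mu,s)$ with a common constant. Suppose that all these sequences have disjoint supports, and that each interval $[x,2x)$ contains the heights $M_k$ of at most two packets. Then $g+\sum_kh_k\in\mathcal G_{\mu,m'}(s)$ for all $m'\ge1$.*

*Proof.* Only packets with $M_k<2^{-J/2}$ reach levels $j\ge J$. Their total energy is at most $C2^{-\gamma J}$, which gives the first condition in (1). With $\lambda=mt$, cautiousness and monotonicity bound the sum in the second condition by
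$$\sum_i\min(g_i^2,\lambda^2)+C_0\sum_{M_k\le\lambda}M_k^{2\gamma}+C_0\lambda^2\sum_{M_k>\lambda}M_k^{-r}\le C\lambda^{2\gamma}.\qquad∎$$

### A.2. *Proof of Theorem 4.1*

Both families of scores are nonincreasing in $m$ and cautious. Both inherit monotonicity from the $\mu^{(a)}$.

Maxima, minima, positive parts and order statistics are 1-Lipschitz for the supremum norm. Hence the deviation of $\bar\mu_i$ or $\mu_i^*$ is bounded by the largest of at most $2dU\epsilon^{-2}+1\le(2d+1)\epsilon^{-3}$ deviations of scores of $\mu^{\rm H},\mu^{(1)},\dots,\mu^{(d)}$. Applying their LD-property with exponent $\nu+3+\ln(2d+1)$ gives the LD-property with exponent $\nu$.

Let $f\in\mathcal G_{\mu^{(a)},m'}(s)$. By Lemma A.2(c), for $m\ge m'$,
$$N_{\bar\mu}(m)\le CL^{1+\gamma}(mt)^{-r}.\tag{5}$$
Since $\bar\mu_i(m,t,\theta)\ge\mu_i^{(a)}(2m,t,\theta)$, the bias term of $\bar\mu$ is at most $C(mt)^{2\gamma}$. Lemma A.1 and (5) prove (a).

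*Bias term of $\mu^*$.* Fix $u$ and consider the indices with $\mu^*_i\le2mt$. At most $n_u-1$ of them have $y_i^u>2mt$, and each of these has $|\theta_i|\le2mt$. Every other one satisfies $|i|\ge j_{(m+u)t}$ or
$$\mu_i^{(a)}(2m+u,t,\theta)\le\bar\mu_i(m+u,t,\theta)\le(2m+u)t .$$
By (1), the bias term is at most
$$C((m+u)t)^{2\gamma}+4(n_u-1)(mt)^2.\tag{6}$$

If $m\ge\sqrt L$, take $u=U\le2m$. Then (6) is at most $C(mt)^{2\gamma}$.

If $m<\sqrt L$, take $u=\min(U,\lceil2L^{\gamma/2}\rceil)$. The first term of (6) is at most $CL^{\gamma^2}(mt)^{2\gamma}$. Either $n_u=1$, or $\gamma_u\ge\gamma+\ln4/\ln L$ and
$$n_u-1\le\epsilon^{-r}\exp(-L\ln16/\ln L)\le C\epsilon^{-r}L^{-2}.$$
Since $(mt)^2\le\epsilon^2L^2$, the second term of (6) is at most $C\epsilon^{2\gamma}$.

*Variance term of $\mu^*$.* By Lemma A.2(b), at most $CL^\gamma(mt)^{-r}$ indices have $|\theta_i|>mt/2$. They contribute at most $C(mt)^{2\gamma}$.

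Any other index counted by $N_{\mu^*}(m)$ belongs to a set $F_u=\{i:y_i^u>mt/2\}$ with $|F_u|\ge n_u$. These sets decrease with $u$, so it suffices to consider the smallest such $u$, if there is one. Since $m/2+u\ge(m+u)/2$, inequality (5) gives
$$\epsilon^{2\gamma_u-2}\le|F_u|\le CL^{1+\gamma}((m+u)t)^{-r}\le CL^2\epsilon^{2\gamma-2}.$$
Thus $\gamma-\gamma_u\le\ln(CL^2)/(2L)$, and so $u^2=L^{\gamma_u}\ge cL^\gamma$. It follows that
$$\epsilon^2|F_u|\le CL^\gamma u^{-r}t^{2\gamma}\le CL^{\gamma-\gamma(1-\gamma)}t^{2\gamma}=CL^{\gamma^2}t^{2\gamma}.$$
Lemma A.1 now proves (b). ∎

### A.3. *Proof of Theorem 5.2*

*Step 0: linked rules.* A linked rule is cautious and monotone by definition. Each score is a maximum of at most $2\epsilon^{-2}$ absolute coordinates, so a Gaussian union bound gives the LD-property.

Call $i$ a *source* if $\mu_i=|\theta_i|>mt/2$. By (2), there are at most $4\Sigma_\mu(m)$ sources. Every index counted by $N_\mu(m)$ is a source or lies in $A_v$ for a source $v$ with $|v|<j_t$. Hence $N_\mu(m)\le4(1+j_t)\Sigma_\mu(m)\le20L\,\Sigma_\mu(m)$, which is the S-property.

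We also record a test for packets. Suppose that $h$ lives on a level with $2^j<M^{-2}$, and that every index in its support is a head of value $M$ or is linked to one. If $\tilde mt_{\tilde\epsilon}<M$, then $j<j_{t_{\tilde\epsilon}}$, and all scores on the support are at least $M$. The sum in (4) is then zero.

*Step 1: parameters and probes.* From now on, $\mu$ is the rule in the theorem and $m=2m'$, so that $2m_{\mu,4}\le m$. For a constant $\kappa\ge1$, put
$$j=\lfloor(2-\gamma)\log_2(1/\epsilon)\rfloor,\quad q=\lceil\kappa a_\epsilon^{1/\gamma}\rceil,\quad w=\lceil q^\gamma\rceil,\quad n=\lceil j^{1-\gamma}\rceil,\quad\Lambda=\Big\lfloor\frac j{nw}\Big\rfloor,$$
$$M=\sqrt q\,t,\qquad K=\lceil(M\sqrt j)^{-r}\rceil .$$
The assumption on $a_\epsilon$ gives $qn\ln j=o(j)$. For small $\epsilon$, therefore, $(q,w,n,\Lambda)$ is a type, and level $j$ contains $\epsilon^{-(2-\gamma)+o(1)}$ units of this type. This exceeds $K$, because $r<2-\gamma$. Fix $K$ of these units. For small $\epsilon$ we also have
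$$n\Lambda w\ge j/2,\qquad M^{-r}\le Kn\le4M^{-r},\qquad2^j<(M\sqrt j)^{-2},\qquad j<j_{6mt}.$$

A *probe* $h$ is obtained as follows. Choose a lane $l$. In each of the $Kn$ cells of that lane, choose a polynomial $v$ and a set $I\subset\mathbb F_p$ of size $q$. Give the value $M$ to $v$ and the value $t$ to the points $(x,v(x))$, $x\in I$. All other coefficients are zero.

A probe has $Knq$ nonzero points, and $\|h\|_2^2=2KnM^2\le8M^{2\gamma}$. By Step 0, it is a packet of height $M$ for $(\mu^{(1)},s)$ with constant 8, whatever the value of $\kappa$.

Given a finitely supported $g\ge0$, call a nonzero point $i$ of $h$ *missed* if $\mu_i(6m,t,g+h)\le3mt$.

*Step 2: few points are missed.* We claim that there are $\kappa$ and $g$ such that, for all small $\epsilon$, every probe has at most half of its nonzero points missed.

Suppose not. We use a gliding hump argument. Start from $g_0=0$. At stage $k\ge1$, take $\kappa=k$ and $g=g_{k-1}$. Choose a noise level $\epsilon_k$ and a probe $h_k$ with more than half of its nonzero points missed, and put $g_k=g_{k-1}+h_k$. Since $\epsilon_k$ can be arbitrarily small, we can arrange that $\epsilon_k\to0$, the levels increase strictly, the heights at least halve, and
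$$\|h_k\|_2\le2^{-k}\min_{k'<k}t_{\epsilon_{k'}}\qquad(k\ge2).$$
By Lemma A.4, $\theta=\sum_kh_k$ belongs to $\mathcal G_{\mu^{(1)},m'}(s)$.

At noise level $\epsilon_k$ we have $\|\theta-g_k\|_2\le t$. Lemma A.3 shows that each missed point of $h_k$ has $\mu_i(6m,t,\theta)\le4mt$. By the LD-property, $\hat f_{\mu,6m}$ kills it with probability at least $1/2$. The risk is therefore at least
$$\frac{Knq\,t^2}4\ge\frac{M^{2\gamma}}4\ge\frac{k^\gamma a_{\epsilon_k}t^{2\gamma}}4 .$$
This contradicts $\rho_\mu=O(a_\epsilon)$ and proves the claim.

Fix such $\kappa$ and $g$. Let $\delta_i$ be the unit sequence at $i$. Scores are nonincreasing in the threshold constant, so Lemma A.3 gives
$$i\text{ is not missed}\quad\Longrightarrow\quad\mu_i(m,t,g+h-t\delta_i)>2mt.\tag{7}$$

*Step 3: many zero coefficients have a large score.* Choose a pattern $\omega$ in each of the $K$ units, independently and uniformly. In each unit, let the sequence $H$ take the value

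- $M$ on $X(\omega)$ and $M\sqrt j$ on its key;
- $t$ on $Y(\omega)$ and $t\sqrt j$ on the keys of its pieces.

Let $H$ vanish elsewhere. A *target* is specified by one of the $K$ units, a cell $(c,l)$ in it, an integer $0\le z<w$ and an element $x\notin I_c$. It is the point
$$i=\big(x,\ v_c(x)+zP_{I_c}(x)\big)$$
of that cell. Since $P_{I_c}(x)\neq0$, these points are all distinct. Their number is
$$Kn\Lambda w(p-q)\ge Kj^2/8 .$$

Choose a target $i$ uniformly, and then choose $x'$ uniformly in the set $I_c$ of its stack. Form a probe $h$ in the lane of the target. In the target's cell, use
$$v'=v_c+zP_{I_c},\qquad I'=(I_c\setminus\{x'\})\cup\{x\}.$$
In every other cell of that lane, use the polynomial and the set given by the pattern. This coupling has two properties.

First, $0\le h-t\delta_i\le H$. Indeed, $v'\in X(\omega)$, and $v'$ agrees with $v_c$ on $I_c$.

Second, conditionally on $h$, the index $i$ is uniform among the $Knq$ nonzero points of $h$. To see this, condition on the target's unit, stack and lane. Given $(I_c,x,x',z)$, the polynomial $v'$ is uniform, because $v_c$ is. The law of $(I',x)$ is invariant under permutations of $\mathbb F_p$, so $I'$ is uniform and $x$ is uniform in $I'$. Thus all cells of the lane carry independent uniform data, whichever cell contains the target. The second property follows.

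By Step 2, $i$ is not missed with probability at least $1/2$. In that case, (7) and monotonicity give $\mu_i(m,t,g+H)>2mt$. Consequently, for every small $\epsilon$, some choice of patterns yields a sequence $H_\epsilon$ with
$$\mu_i(m,t,g+H_\epsilon)>2mt\quad\text{for at least }Kj^2/16\text{ indices }i\text{ of level }j.\tag{8}$$

*Step 4: conclusion.* The part of $H_\epsilon$ on the sets $X(\omega)$ and their keys has energy at most $2KjM^2\le4(M\sqrt j)^{2\gamma}$. Since $\lceil q/w\rceil\le2q^{r/2}$, the remaining part has energy at most
$$2K\lceil q/w\rceil jt^2\le8(t\sqrt j)^{2\gamma}.$$
By Step 0, these two parts are packets for $(\mu^{(2)},s)$, of heights $M\sqrt j$ and $t\sqrt j$. If $\epsilon_k$ decreases fast enough, Lemma A.4 gives
$$f=g+\sum_kH_{\epsilon_k}\in\mathcal G_{\mu^{(2)},m'}(s).$$

By monotonicity, (8) remains true at $\epsilon=\epsilon_k$ with $f$ in place of $g+H_\epsilon$. By the LD-property, each index in (8) is kept with probability at least $1/2$. Using (3) and $j\asymp L$, we obtain
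$$\mathbb E\|\hat f_{\mu,m}-f\|_2^2\ge c\epsilon^2Kj^2\ge c\,q^{-r/2}L^\gamma t^{2\gamma}\ge c\,a_\epsilon^{-1/(2s)}L^\gamma t^{2\gamma},$$
because $r/(2\gamma)=1/(2s)$. ∎

### A.4. *Proof of Theorem 6.2*

Write $m=m_\epsilon$ and $r'=2-2\gamma'$. Fix $\max(r,r')<\tau_1<\tau_2<2$, and put
$$J_1=\lfloor\tau_1\log_2(1/\epsilon)\rfloor,\qquad J_2=\lfloor\tau_2\log_2(1/\epsilon)\rfloor .$$
For a constant $\kappa\ge1$, let $q=\kappa a_\epsilon^{1/\gamma'}=o(L)$ and $M=\sqrt q\,t$. Note that $2^{j_{mt}}=\epsilon^{-2+o(1)}$.

We shall add packets built at noise levels $\epsilon_k$. We always let these decrease so fast that the heights at least halve and $J_1(\epsilon_{k+1})\ge j_{t_{\epsilon_k}}$. At noise level $\epsilon_k$, only the $k$th packet then meets the levels $J_1\le j<j_{mt}$.

*Step 1: the two scores do not locate the energy in a block.* Let $B$ be a complete block of level in $[J_1,J_2]$, and let $i\in B$. Let $Z_i$ be the maximum of $\epsilon|\xi_{i'}|$ over the proper descendants of $i$ of level less than $j_{mt}$. There are at least $\epsilon^{-c}$ such descendants. Hence $Z_i\ge c't$ with probability $1-o(1)$, for some $c'>0$.

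Let $R$ be independent of $Z_i$ and distributed as the norm of a Gaussian vector in $\mathbb R^\ell$ with mean $(M,0,\dots,0)$ and covariance $\epsilon^2\mathrm{Id}$. Define
$$\pi_i=\mathbb P\big((Z_i,R)\in\Omega_{\epsilon,i}\big).$$

Suppose that $\|\theta_B\|_2=M$, that $|\theta_i|\le M/\sqrt\ell$, and that $\theta$ vanishes on those descendants. By independence and rotational invariance, $(Z_i,\|\hat\theta_B\|_2)$ has the law of $(Z_i,R)$. Moreover $M/\sqrt\ell=o(t)$, so the tree score $\max(|\hat\theta_i|,Z_i)$ equals $Z_i$ with probability $1-o(1)$. Therefore, uniformly over such $i$ and $\theta$,
$$\mathbb P_\theta(i\text{ is kept})=\pi_i+o(1).\tag{9}$$
Call $B$ *open* if $\sum_{i\in B}\pi_i\ge\ell/2$, and *closed* otherwise.

*Step 2: few blocks are closed.* Put $K=\lceil M^{-r'}\rceil$. We claim that, for some $\kappa$ and all small $\epsilon$, each level in $[J_1,J_2]$ has fewer than $K$ closed blocks.

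If a level has $K$ closed blocks, let $h$ equal $M/\sqrt\ell$ on them and zero elsewhere. For small $\epsilon$, this is a packet of height $M$ for $(\mu^{\rm B},s')$ with constant 8. Indeed, its energy is at most $2M^{2\gamma'}$. If $\lambda=\tilde mt_{\tilde\epsilon}<M$, then $\tilde\epsilon<M\le\sqrt\epsilon$, so the block length at noise level $\tilde\epsilon$ is at least $\ell/3$. Each of our $K$ blocks then meets at most four of the new blocks, and the sum in (4) is at most $4K\lambda^2$.

If the claim fails, choose such packets $h_k$ with $\kappa=k$ at rapidly decreasing noise levels. Their sum belongs to $\mathcal G_{\rm B}(s')$ by Lemma A.4. By (9), the killed coefficients make its risk at $\epsilon_k$ at least
$$KM^2/3\ge k^{\gamma'}a_{\epsilon_k}t^{2\gamma'}/3 .$$
This contradicts the hypothesis. Fix $\kappa$ as in the claim.

*Step 3: branches through open blocks.* The intervals of the closed or incomplete blocks of levels $J_1,\dots,J_2$ have total length at most $2K\ell2^{-J_1}=o(1)$. Put $K'=\lceil(M\sqrt L)^{-r}\rceil$. Since $K'\ell2^{-J_1}=o(1)$, we can successively choose $K'$ points of $[0,1)$ outside these intervals, at mutual distances at least $\ell2^{-J_1}$. At each level in $[J_1,J_2]$, they lie in distinct open blocks.

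For each chosen point, consider the indices whose intervals contain it. Give them the value $M$ at levels $J_1\le j<J_2$ and the value $M\sqrt L$ at level $J_2$. The resulting sequence has energy at most $K'(L+J_2)M^2\le C(M\sqrt L)^{2\gamma}$. For small $\epsilon$, any $\lambda<M\sqrt L$ has $j_\lambda>J_2$, so all tree scores on the support are at least $M\sqrt L$. The sequence is thus a packet of height $M\sqrt L$ for $(\mu^{\rm T},s)$. By Lemma A.4, a lacunary sum $f$ of these packets belongs to $\mathcal G_{\rm T}(s)$.

At noise level $\epsilon_k$, there are $K'(J_2-J_1)$ open blocks containing exactly one nonzero coefficient, of value $M$. The other $\ell-1$ indices of such a block satisfy the conditions of (9). By (3), the block contributes at least
$$\frac{\epsilon^2}{100}\Big(\frac\ell2-1-o(\ell)-0.08\,\ell\Big)\ge\frac{\epsilon^2\ell}{400}$$
to the risk. The total risk is therefore at least
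$$cK'Lt^2\ge c\,q^{-r/2}L^\gamma t^{2\gamma}\ge c\,a_\epsilon^{-(1-\gamma)/\gamma'}L^\gamma t^{2\gamma}.\qquad∎$$

### A.5. *Proof of Corollary 6.3*

(a) In the preceding proof, take $s'=s$, $a_\epsilon=1$ and $\kappa=4m^2$. Then $M=2mt$, so $R>mt$ with probability $1-o(1)$. For the Block Tree estimator, every complete block under consideration is therefore open, and Step 3 applies directly.

(b) Apply Theorem 6.2 with $s'=s$ and $a_\epsilon=L^{\gamma^2}$, noting that $\gamma-(1-\gamma)\gamma=\gamma^2$. The upper bound is Theorem 4.1(a).

(c) Suppose that the optimal order is attained at $s'<s$. Theorem 6.2 with $a_\epsilon=L^{\gamma'^2}$ gives, at $s$, the exponent
$$\gamma-(1-\gamma)\gamma'=\gamma^2+(1-\gamma)(\gamma-\gamma')>\gamma^2.\qquad∎$$

### A.6. *Proof of Proposition 6.4*

Cautiousness and monotonicity follow from the definition. We have $|\sigma_i(\hat\theta)-\sigma_i(\theta)|\le\epsilon\|\xi_{D(i)}\|_2$ and $|D(i)|\le4L$. The Chernoff bound
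$$\mathbb P(\|\xi_{D(i)}\|_2^2>x^2L)\le4^Le^{-x^2L/4}$$
gives the LD-property for $\sigma$, and hence for $\mu^\circ$.

Put $\lambda=mt$ with $m\ge2m'$. By Lemma A.1, it suffices to bound the bias term by $C\lambda^{2\gamma}$ and $N_{\mu^\circ}(m)$ by $CL\lambda^{-r}$.

*The case $f\in\mathcal G_{\rm T}(s)$.* The bias bound follows from $\mu_i^\circ(m,t,\theta)\ge\mu_i^{\rm T}(2m,t,\theta)$.

For the count, consider only levels less than $j_\lambda$. The set $\mathcal T=\{i:\mu^{\rm T}_i>\lambda/2\}$ is a subtree whose leaves satisfy $\mu_i^{\rm T}=|\theta_i|$. By (2) and Lemma A.2(a), it has at most $C\lambda^{-r}$ leaves. It therefore has at most $C\lambda^{-r}$ branching nodes and at most $CL\lambda^{-r}$ nodes.

By (1), the energy outside $\mathcal T$ is at most $C\lambda^{2\gamma}$. So at most $C\lambda^{-r}$ groups $D$ satisfy $\|\theta_{D\setminus\mathcal T}\|_2>\lambda/2$, and they contain at most $CL\lambda^{-r}$ indices.

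If $i$ lies in any other group and $\sigma_i>\lambda/2$, then $\mathcal T$ meets two sets $D_b(i)$ and $D_{b'}(i)$ with $b<b'$. The ancestor of $i$ that is $b'$ generations up is then a branching node of $\mathcal T$. Each node has at most $4\ell$ descendants within $b_0$ generations, which completes the count.

*The case $f\in\mathcal G_{\rm B}(s)$.* Each block meets at most two groups. By (2) and Lemma A.2(a),
$$\sum_D\min(\|\theta_D\|_2^2,\lambda^2)\le2\sum_B\min(\|\theta_B\|_2^2,\lambda^2)\le8\lambda^2\Sigma_{\mu^{\rm B}}(m)\le C\lambda^{2\gamma}.\tag{10}$$
An index counted by $N_{\mu^\circ}(m)$ is a member, or an ancestor of a member, of a group of level less than $j_\lambda$ with $\|\theta_D\|_2>\lambda/2$. By (10), there are at most $C\lambda^{-r}$ such groups. Each accounts for at most $4\ell+j_\lambda\le CL$ indices.

For the bias, fix a group $D$, and suppose that $E=\{i\in D:\mu_i^\circ\le2\lambda\}$ has positive energy. Descend from the common ancestor of $D$, always choosing a child under which $E$ has the larger energy. The descent ends at some $i\in E$.

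Let $e_b$ be the energy of $E\cap D_b(i)$. Then $e_0\le4\lambda^2$, and $e_b\le e_0+\dots+e_{b-1}$ for $b\ge1$. For the $b$ attaining the minimum in $\sigma_i$, we have $\sum_{b'\ne b}e_{b'}\le4\lambda^2$, and hence also $e_b\le4\lambda^2$. The energy of $E$ is therefore at most $8\min(\|\theta_D\|_2^2,\lambda^2)$. Summing over $D$ and using (10) gives the bias bound. ∎
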